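\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Trajectory Formula\\ for Present-biased Agents in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent who works toward a deadline keeps revising its plan and may eventually give up. For power costs, and under a monotonicity condition on the discount function, Akagi, Kim, and Kurashima found a formula for the progress of such an agent in continuous time. Their proof uses an auxiliary variational problem, the Euler--Lagrange equation, and a sufficiency theorem of Rockafellar. This paper replaces all three by one substitution and the fact that a convex power lies above its tangent line. The proof is self-contained and needs continuity, rather than continuous differentiability, of the discount function. We also spell out the conventions on which the formula rests. One of them is a local boundedness condition that the original statement omits. It is automatic when discounting depends only on the delay, and without it the formula can fail.
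\end{abstract}

\section{Introduction}
Consider a student who has a month to write a report. On the first day, she plans to write a little now and more later. On the next day she plans afresh, and again puts the heavier work later. She may finish in a rush, or she may decide one morning that the remaining pages are not worth the credit. Such behavior is commonly explained by \emph{present bias}, the extra weight that people give to what happens now.

Akagi, Kim, and Kurashima \cite{AKK} modeled this situation in continuous time. At every instant, their agent finds the plan with the lowest discounted cost and moves at the initial speed of that plan. The cost of effort is a power of the speed. Their main result \cite[Theorem 1]{AKK} gives the resulting trajectory and the time of abandonment, provided that a certain function $\zeta$, built from the discount function, is non-increasing. All their results on goal setting and reward scheduling start from this formula.

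Most of the original proof is spent on finding the best plan. It fixes the final progress, replaces the cost function by a differentiable one, and argues that the replacement leaves the optimum unchanged. It then exhibits a solution of the Euler--Lagrange system and appeals to a theorem of Rockafellar \cite{Rock} for global optimality.

This paper shows that the variational machinery can be removed. If speed is measured in the right time-dependent unit, then the progress of a plan is a weighted integral of the speed, and its effort is the integral of a power of the speed \emph{with the same weight}. Constant speed in this unit is therefore best, and the agent only has to choose one number. The same inequality identifies all optimal plans.

We also prove that an agent who has stopped cannot restart, which the original proof asserts in one sentence. Since the equation of motion is discontinuous, this requires a precise notion of solution and a local boundedness condition. Section~\ref{sec:model} states both, and Section~\ref{sec:conv} shows that they are needed by the theorem itself, whichever proof is used.

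The proofs are collected in the appendix; that of the main theorem is Appendix~\ref{app:main}.

\section{Related Work}
Planners who revise their plans without foreseeing the revisions go back to Strotz \cite{Strotz} and Pollak \cite{Pollak}. Tyson \cite{Tyson} derived a differential equation and explicit formulas for such a planner managing a capital stock under general discounting. Kleinberg and Oren \cite{KO} studied procrastination and abandonment on task graphs. For tasks measured by a single progress variable in discrete time, closed forms were obtained by Akagi, Marumo, and Kurashima \cite{AMK} and extended to general $\beta$--$\delta$ discounting by Akagi and Kurashima \cite{AK}.

The closest work is \cite{AKK}. The model and the formula are theirs, as is the outline of first finding the plan and then integrating a linear equation. We know of no other proof of their theorem.

Our tool is classical: it is the tangent-line proof of Jensen's inequality, which for powers is a form of H\"older's inequality \cite{HLP}. Troutman \cite{Trout} treats many variational problems by elementary convexity. The authors of \cite{AKK} use Jensen's and H\"older's inequalities for reward scheduling, though not for the trajectory, and, as we recall it, the planning step in discrete time \cite{AMK} is also handled by an inequality of this kind. Our contribution is to derive the continuous-time theorem from this tool and to complete the argument at the abandonment time.

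\section{Formulation of the Model}\label{sec:model}
We recall the model of \cite{AKK}.

\paragraph{Progress-based Task.}
A task has a deadline $T>0$, a goal $\theta>0$, and a reward $R\ge0$. Progress starts at $0$, and the reward is paid if progress at the deadline is at least $\theta$.

\paragraph{Perceived Cost.}
Fix $\alpha>1$, and let $c(v)=v^\alpha$ for $v\ge0$ and $c(v)=+\infty$ for $v<0$. At time $t<T$ and progress $x$, a \emph{plan} is an absolutely continuous function $y$ on $[t,T]$ with $y(t)=x$. Its perceived cost is
\begin{equation}\label{eq:cost}
\mathcal P[y]=\int_t^T\gamma_t(s)\,c(y'(s))\,ds-\gamma_t(T)R\cdot\mathbf 1[y(T)\ge\theta],
\end{equation}
where $\gamma_t\colon[t,T]\to(0,1]$ is the discount function used at time $t$.

\paragraph{Agent Behavior Model.}
The agent picks a plan $y^*_{t,x}$ that minimizes \eqref{eq:cost}. As in the proof in \cite{AKK}, a tie is resolved in favor of the constant plan. A \emph{trajectory} is an absolutely continuous function $x$ on $[0,T]$ with $x(0)=0$ and
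\begin{equation}\label{eq:motion}
x'_+(t)=\bigl(y^*_{t,x(t)}\bigr)'_+(t)
\end{equation}
for every $t\in[0,T)$. We use right derivatives because the graph of $x$ has a corner when the agent gives up midway.

\paragraph{Discount Function.}
We assume that each $\gamma_t$ is continuous and that $\gamma_t(t)=1$. The original proof assumes continuous differentiability and uses the same normalization tacitly. Put
\[
w_t(s)=\gamma_t(s)^{-\frac1{\alpha-1}},\qquad
D(t)=\int_t^T w_t(s)\,ds,\qquad
\zeta(t)=\gamma_t(T)\,D(t)^{\alpha-1}.
\]
In the notation of \cite{AKK}, $D(t)=\Gamma_t(T)-\Gamma_t(t)$.

The dependence of $\gamma_t$ on $t$ is left unspecified in \cite{AKK}. We assume throughout that $D$ is measurable, so that the integral in their formula is defined. We call $D$ \emph{locally bounded} if it is bounded on $[0,b]$ for each $b<T$. Both properties hold when $\gamma_t(s)$ is jointly continuous on $\{0\le t\le s\le T\}$. In particular, they hold whenever $\gamma_t(s)$ depends only on the delay $s-t$, as in every example of \cite{AKK}.

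\section{Properties of the Model}
\subsection{Formula of Agent's Trajectory}
Define
\begin{equation}\label{eq:rho}
\rho(t)=\theta\exp\Bigl(-\int_0^t\frac{ds}{D(s)}\Bigr),\qquad
t^*=\inf\bigl\{t\in[0,T):\rho(t)^\alpha\ge R\zeta(t)\bigr\},
\end{equation}
with $t^*=T$ if the set is empty. Since $D(t)\ge T-t$, the function $\rho$ is positive on $[0,T)$. With $e^{-\infty}=0$, it is continuous on $[0,T]$.

\begin{theorem}[{\cite[Theorem 1]{AKK}}]\label{thm:main}
Let $\zeta$ be non-increasing and $D$ locally bounded. Then every trajectory satisfies
\begin{equation}\label{eq:formula}
x(t)=\theta-\rho\bigl(\min(t,t^*)\bigr)\qquad(0\le t\le T).
\end{equation}
\end{theorem}

Dividing the inequality in \eqref{eq:rho} by $\theta^\alpha\zeta(t)$ gives the abandonment condition as written in \cite{AKK}. The proof also shows that if the agent stops at $t^*<T$, then $t^*$ itself satisfies this condition, so the infimum is the smallest such time.

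The idea of the proof is to use $w_t(s)$ as the unit of speed. The identity $\gamma_tw_t^\alpha=w_t$ shows that a plan with $y'=w_tu$ makes progress $\int w_tu$ with effort $\int w_tu^\alpha$, so $u$ should be constant. To cover a remaining distance $r$, the constant must be $r/D$, and this is worth doing exactly when $r^\alpha<R\zeta$. Hence $r$ decays at the relative rate $1/D$ until this inequality fails.

The existence of a trajectory is treated as part of the model in \cite{AKK}. The following converse supplies it for jointly continuous discount functions.

\begin{proposition}\label{prop:exist}
Let $\zeta$ be non-increasing. Whether or not $D$ is locally bounded, the function \eqref{eq:formula} satisfies \eqref{eq:motion} for almost every $t$. If $\gamma_t(s)$ is jointly continuous, it is the unique trajectory.
\end{proposition}

In \cite{AKK}, the monotonicity of $\zeta$ is checked by separate calculations for exponential and hyperbolic discounting. One criterion covers both.

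\begin{corollary}\label{cor:logconvex}
Let $\gamma_t(s)=g(s-t)$, where $g\colon[0,T]\to(0,1]$ is continuous and log-convex and $g(0)=1$. Then $\zeta$ is non-increasing, and \eqref{eq:formula} is the unique trajectory.
\end{corollary}

Log-convexity is Prelec's condition of decreasing impatience \cite{Prelec}, in its weak form. It holds for $g(h)=e^{-kh}$ and for $g(h)=(1+kh)^{-\beta}$, where $k,\beta>0$.

\subsection{Role of the Conventions}\label{sec:conv}
Two examples explain the choices made in Section~\ref{sec:model}. Neither is used in the proofs. In both, $\alpha=2$, $T=R=\theta=1$, and $\zeta$ is non-increasing with $\zeta(0)=1$. Thus $t^*=0$, and \eqref{eq:formula} reads $x\equiv0$.

\paragraph{The Equation of Motion.}
Let $\gamma_t\equiv1$, so that $D(t)=\zeta(t)=1-t$. By the decision rule described after Theorem~\ref{thm:main}, the function $x(t)=t$ satisfies \eqref{eq:motion} for all $t\in(0,1)$. The theorem would therefore be false if \eqref{eq:motion} were required only almost everywhere.

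\paragraph{Local Boundedness.}
Prescribe $D(0)=2$ and $D(t)=1/t$ for $0<t<1$. These values are realized by $\gamma_t=1/w_t$ with
\[
w_t(s)=1+(D(t)-1)\sigma+\kappa_t\,\sigma(1-\sigma),\qquad \sigma=\frac{s-t}{1-t},
\]
for a suitable $\kappa_t\ge0$, because the first two terms have integral $(1-t)(D(t)+1)/2\le D(t)$. Each $\gamma_t$ is smooth with values in $(0,1]$, and $\zeta=1$ on $[0,1)$. Yet $x(t)=1-e^{-t^2/2}$ is a trajectory: it has $x'_+(0)=0$, and for $0<t<1$ it has $(1-x)^2<R\zeta$ and $x'=(1-x)/D$. So the original statement needs some regularity in $t$, and local boundedness cannot simply be dropped.

\section{Conclusion}
Under its monotonicity hypothesis and the conventions stated above, the trajectory formula of Akagi, Kim, and Kurashima follows from a tangent-line inequality and a linear differential equation. The planning step does not use the monotonicity of $\zeta$. It therefore also applies to agents who may stop and later resume, whose trajectories we have not studied.

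\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
(i) \emph{The best plan.} Fix a state $(t,x)$ with $t<T$, and write $w=w_t$, $D=D(t)$, and $r=\theta-x$. A plan of finite cost has $y'=wu$ with $u\ge0$. Let $m=\frac1D\int_t^Twu$, so that $y(T)=x+mD$. Since $\gamma_tw^\alpha=w$ and $u\mapsto u^\alpha$ is strictly convex,
\[
\int_t^T\gamma_t\,(y')^\alpha=\int_t^Twu^\alpha
\ \ge\ \int_t^Tw\bigl(m^\alpha+\alpha m^{\alpha-1}(u-m)\bigr)=Dm^\alpha,
\]
with equality exactly when $u=m$ almost everywhere. So only the plans $y'=mw$, $m\ge0$, can be optimal. Such a plan has initial speed $m$ and perceived cost
\[
Dm^\alpha-\gamma_t(T)R\cdot\mathbf 1[m\ge r/D].
\]
If $r\le0$, the best choice is $m=0$. If $r>0$, it is either $m=0$, at cost $0$, or $m=r/D$, at cost $(r^\alpha-R\zeta(t))/D^{\alpha-1}$. With $r(t)=\theta-x(t)$, equation \eqref{eq:motion} thus becomes
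\begin{equation}\label{eq:rule}
x'_+(t)=
\begin{cases}
r(t)/D(t)&\text{if $r(t)>0$ and $r(t)^\alpha<R\zeta(t)$ (the agent \emph{works}),}\\
0&\text{otherwise (the agent \emph{rests}).}
\end{cases}
\end{equation}

(ii) \emph{No restart.} Suppose that the agent works at time $b$ and rests at some earlier time. Let $a$ be the supremum of the resting times before $b$. As $r\ge r(b)>0$ on $[0,b]$, each of these times $t$ satisfies $r(t)^\alpha\ge R\zeta(t)\ge R\zeta(a)$. By continuity of $r$, the agent rests at $a$, so $a<b$. But on $(a,b]$ its speed is at least $r(b)/\sup_{[0,b]}D>0$. This forces $x'_+(a)>0$, a contradiction.

(iii) \emph{Integration.} By (ii), there is $\tau\in[0,T]$ such that the agent works on $[0,\tau)$ and rests on $(\tau,T)$. Integrating $(\log r)'=-1/D$ gives $r=\rho$ on $[0,\tau]$, and $r$ is constant on $[\tau,T]$. In particular, $\rho^\alpha<R\zeta$ on $[0,\tau)$. If $\tau<T$, then $x'_+(\tau)=0$ and $\rho(\tau)>0$, so \eqref{eq:rule} gives $\rho(\tau)^\alpha\ge R\zeta(\tau)$. Hence $\tau=t^*$.
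\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}
\begin{proof}
Step (i) above does not use local boundedness, so it suffices to check \eqref{eq:rule}. The function \eqref{eq:formula} is monotone, continuous on $[0,T]$, and locally Lipschitz on $[0,T)$, hence absolutely continuous. On $[0,t^*)$ we have $r=\rho$ and $0<\rho^\alpha<R\zeta$, and $x'=\rho/D$ almost everywhere. For $t\in(t^*,T)$, choose $s\in[t^*,t]$ with $\rho(s)^\alpha\ge R\zeta(s)$. Then
\[
r(t)^\alpha=\rho(t^*)^\alpha\ge\rho(s)^\alpha\ge R\zeta(s)\ge R\zeta(t),
\]
and $x'(t)=0$, as required.

If $\gamma_t(s)$ is jointly continuous, then $D$ and $\zeta$ are continuous. So $x'_+=\rho/D$ everywhere on $[0,t^*)$. If $t^*<T$, the infimum in \eqref{eq:rho} is attained, and \eqref{eq:rule} holds at $t^*$ too. Uniqueness is Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:logconvex}}
The argument is a case of the known fact that integration preserves log-concavity \cite{BB}. We give it directly.
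\begin{proof}
With $h=T-t$,
\[
\zeta(t)^{\frac1{\alpha-1}}=\int_0^h\Bigl(\frac{g(h)}{g(h-v)}\Bigr)^{\frac1{\alpha-1}}dv .
\]
For fixed $v$, the integrand is positive and, by convexity of $\log g$, non-decreasing in $h$. The interval of integration also grows with $h$. Hence $\zeta$ is non-increasing in $t$, and Proposition~\ref{prop:exist} applies.
\end{proof}

\end{document}
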